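\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\Dh}{\mathcal D}
\newcommand{\Cov}{\mathcal N}

\begin{document}
\title{An optimal Frank--Wolfe algorithm for piecewise star-convex\\ DC functions with arbitrary partitions}
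\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of projection-free optimization of a piecewise star-convex function $f=g-h$ over a compact convex set of diameter at most $D$, where $g$ is convex with an $L$-Lipschitz gradient and $h$ is convex and possibly nonsmooth. For finite partitions, D\'iaz Mill\'an, Ferreira and Ugon stated an $\mathcal O(1/k)$ rate that starts after an unspecified number of iterations. We prove a bound that holds from the first iteration and for every partition, finite or not. Almost surely, a randomly perturbed version of their method has Frank--Wolfe gap and cellwise error at most $\varepsilon$ at all but $\mathcal O(\Cov(\varepsilon)LD^2/\varepsilon)$ iterations, where $\Cov(\varepsilon)$ is the number of intervals of length $\varepsilon$ needed to cover the set of cell minimum values. For every prescribed set of values, this bound is optimal up to an absolute constant among all randomized methods in high dimension. The perturbation cannot be dropped. With arbitrary subgradients the earlier function-value estimate fails, and deterministic methods need $\Omega(1/\varepsilon^2)$ linear minimizations on two-cell problems that our method solves with $\mathcal O(1/\varepsilon)$.
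\end{abstract}

\section{Introduction}
A DC optimization problem asks for the minimum of a difference of convex functions. We consider the constrained problem of minimizing $f:=g-h$ over a compact convex set $\C\subset\R^n$, where $g$ is convex with a Lipschitz continuous gradient and $h$ is convex but need not be differentiable. This model contains every pointwise minimum of finitely many convex quadratics, and with it several clustering and location problems; see \cite{LeThi2018} for a survey of DC programming.

The Frank--Wolfe algorithm \cite{FrankWolfe1956,LevitinPolyak1966} is attractive when linear functions are much easier to minimize over $\C$ than quadratic ones. Its rate for smooth convex objectives is $\mathcal O(1/k)$, which is optimal \cite{Jaggi2013,Lan2013}. The same rate holds for smooth star-convex and quasar-convex objectives \cite{Millan2025,MartinezRubio2025}. Without such a property, the standard guarantee is $\mathcal O(1/\sqrt k)$ for the Frank--Wolfe gap in smooth problems \cite{Lacoste2016}, and the guarantees for DC problems in \cite{Khamaru2019,Maskan2025} have the same order.

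D\'iaz Mill\'an, Ferreira and Ugon \cite{DFU} introduced an intermediate class, the \emph{piecewise star-convex} functions, which are star-convex on each cell of a convex partition of $\C$. Their main result \cite[Theorem~5.5]{DFU} states that, for a finite partition, the function-value error and the gap of an adaptive Frank--Wolfe method are $\mathcal O(1/(k-N))$ from some index $N$ on. No estimate of $N$ is given, so the result does not bound the work needed to reach a given accuracy, and the authors list the transient phase as a topic for further study. Infinite partitions are not covered. Moreover, the proof needs a condition on the subgradients that is absent from the statement, as Example~\ref{ex:counter} below shows.

In the present paper we settle these three points. Let $V$ be the set of minimum values of $f$ on the cells, and let $\Cov(V,\varepsilon)$ be the least number of intervals of length $\varepsilon$ that cover $V$. We add a small random perturbation to the method of \cite{DFU} and prove in Theorem~\ref{th:main} that, almost surely,
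\begin{equation}\label{eq:intro}
\#\{k:\ |\omega_k|>\varepsilon\}\ <\ 12\,\Cov(V,\varepsilon)\,\frac{(L+L_0)D^2}{\varepsilon},\qquad 0<\varepsilon\le (L+L_0)D^2 .
\end{equation}
Here $|\omega_k|$ is the gap at iteration $k$, $L$ is the Lipschitz constant of $\nabla g$, $L_0$ is an initial guess for $L$, and $D$ bounds the diameter of $\C$. The method uses neither $L$, $D$, $\varepsilon$ nor the partition. If the cell minima take $m$ distinct values, the rate is $\mathcal O(m/k)$ with no index shift, however many cells there are. The estimates stated in \cite{DFU} follow for the perturbed method, with the same constants.

We then show that \eqref{eq:intro} cannot be improved in high dimension. For \emph{every} bounded set $V$, all randomized methods need $\Omega(\Cov(V,\varepsilon)LD^2/\varepsilon)$ linear minimizations, whatever their finite budget of subgradient evaluations (Theorem~\ref{th:rand}). Deterministic methods, in contrast, gain nothing from piecewise star-convexity in the worst case. Already for two cells with equal minima they need $\Omega(1/\varepsilon^2)$ linear minimizations, and their function-value error can remain constant (Theorem~\ref{th:det}).

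Several of our tools come from earlier work. The backtracking rule is that of \cite{DFU}, which follows \cite{Beck2015,Pedregosa2020}. Random perturbations are used to reach points of differentiability in gradient sampling \cite{Burke2005} and in the perturbed DC algorithm of Feng and Yuan \cite{FengYuan2026}. That paper and \cite{GreensteinHallak2026,Pang2017} use randomness to obtain directional stationarity in the limit, whereas here it changes the rate. Counting iterations separately in different regions is in the spirit of \cite{CurtisRobinson}. Our hard problems chain together copies of the simplex example of \cite{Jaggi2013,Lan2013}. We hide them by resisting oracles \cite{NemirovskiYudin}, Nemirovski's decreasing offsets \cite{Nemirovski1994} and random rotations \cite{Carmon2020,WoodworthSrebro2016}. For convex objectives, lower bounds against unrestricted linear-oracle methods appear in \cite{GrimmerLiu2026,Pokutta2026}. Separations between deterministic and randomized methods are known for a different task, Goldstein stationarity of general Lipschitz functions \cite{Jordan2023,Kornowski2026}.

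Section~\ref{sec:prelim} fixes notation and proves a lemma on sequences, and Section~\ref{sec:problem} states the problem and the assumptions. Section~\ref{sec:psc} identifies the points at which piecewise star-convexity gives a first-order inequality. The algorithm is described in Section~\ref{sec:FW}, with its convergence in Section~\ref{sec:conv} and its complexity in Section~\ref{sec:compl}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} closes the paper.

\section{Preliminaries}\label{sec:prelim}
This section gathers the notation and the auxiliary facts needed later. The norm is Euclidean, $\B(x,r)$ is the closed ball with center $x$ and radius $r$, and $[t]_+:=\max\{t,0\}$. The subdifferential of a convex function $h:\R^n\to\R$ is denoted by $\partial h$. It is locally bounded and has a closed graph \cite[Theorems~24.4 and~24.7]{Rockafellar1970}.

\begin{proposition}[{\cite[Proposition~A.24]{Bertsekas1999}}]\label{pr:descent}
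If $\nabla g$ is $L$-Lipschitz continuous on a convex set $\C$, then $g(y)\le g(x)+\nabla g(x)^\top(y-x)+\frac L2\|y-x\|^2$ for all $x,y\in\C$.
\end{proposition}

\begin{proposition}[{\cite[Theorem~25.5]{Rockafellar1970}}]\label{pr:ae}
A real-valued convex function on a finite-dimensional affine space is differentiable outside a set of Lebesgue measure zero in that space.
\end{proposition}

For a nonempty bounded set $V\subset\R$ and $\varepsilon>0$, the \emph{covering number} $\Cov(V,\varepsilon)$ is the least number of closed intervals of length $\varepsilon$ whose union contains $V$. It is the same for $V$ and its closure $\overline V$, and
\[
\Cov(V,\varepsilon)\le\min\bigl\{\#V,\ 1+(\sup V-\inf V)/\varepsilon\bigr\}.
\]
We end the section with a form of the classical Frank--Wolfe recursion, cf.\ \cite{Jaggi2013}, in which the errors may be slightly negative.

\begin{lemma}\label{le:seq}
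Let $A>0$, and let $a_t\le b_t$, $t=0,\dots,T-1$, be real numbers such that
\[
a_{t+1}\le a_t-\beta b_t+A\beta^2,\qquad\forall\,\beta\in[0,1],\quad t=0,\dots,T-2 .
\]
\begin{itemize}
\item[(i)] For $1\le t\le T-1$ we have $a_t\le 4A/(t+3)$.
\item[(ii)] Let $0<\varepsilon\le A$ and $\delta\ge0$. If $b_t>\varepsilon$ and $a_t\ge-\delta$ for all $t$, then $T<4A(2\varepsilon+\delta)/\varepsilon^2$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $a_{t+1}\le(1-\beta)a_t+A\beta^2$, and $\beta=1$ gives $a_1\le A$. If $a_t\le4A/(t+3)$, then $\beta=2/(t+3)$ gives $a_{t+1}\le4A(t+2)/(t+3)^2\le4A/(t+4)$. This proves (i).

For (ii), put $t_0:=\lceil4A/\varepsilon\rceil-3$, so that $t_0\ge1$ and $t_0+1<4A/\varepsilon$. We may assume $T-1\ge t_0$, and then $a_{t_0}\le\varepsilon$ by (i). The choice $\beta=\varepsilon/(2A)$ gives $a_{t+1}\le a_t-\varepsilon^2/(4A)$. Hence $-\delta\le a_{T-1}\le\varepsilon-(T-1-t_0)\varepsilon^2/(4A)$, that is, $T\le t_0+1+4A(\varepsilon+\delta)/\varepsilon^2$. The claim follows.
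\end{proof}

\section{The DC optimization problem}\label{sec:problem}
The problem under study is
\begin{equation}\label{eq:problem}
\min_{x\in\C}f(x):=g(x)-h(x),
\end{equation}
where $\C\subset\R^n$ is compact and convex with $0<\diam(\C)\le D$, the functions $g,h:\R^n\to\R$ are convex, and $g$ is continuously differentiable. Its optimal value is $f^*_\C$. The set $\C$ is accessed through a linear optimization oracle (LO oracle), which returns a minimizer over $\C$ of a given linear function. We make two assumptions.
\begin{itemize}
\item[{\bf(A)}] The gradient $\nabla g$ is $L$-Lipschitz continuous on $\C$.
\item[{\bf(B)}] We can draw independent samples from a probability distribution $\nu$ on $\C$ that is absolutely continuous with respect to the Lebesgue measure of the affine hull $\aff\C$.
\end{itemize}

\begin{remark}\label{rk:B}
Assumption {\bf(B)} does not restrict the problem. If a ball contained in $\C$ is known, we take the uniform distribution on it, and its radius enters none of our bounds. Otherwise, $\nu$ can be built with $2n+1$ preliminary LO calls. One call gives a point $p_0\in\C$. Starting from the subspace $W=\{0\}$, repeat the following step $n$ times. Choose a nonzero $b\perp W$ and call the oracle at $b$ and $-b$. If an answer $p$ satisfies $b^\top p\ne b^\top p_0$, keep one such $p$ and enlarge $W$ by $p-p_0$. If not, then $b\perp\C-p_0$, and we enlarge $W$ by $b$. At the end we have $j$ independent differences $p-p_0$ and $n-j$ independent vectors orthogonal to $\C-p_0$. Thus $p_0$ and the kept points span a simplex in $\C$ with affine hull $\aff\C$, and the uniform distribution on this simplex satisfies {\bf(B)}.
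\end{remark}

For $x\in\C$ and $u\in\partial h(x)$, define
\[
\omega(x,u):=\min_{p\in\C}\,(\nabla g(x)-u)^\top(p-x)\ \le\ 0 .
\]
The number $|\omega(x,u)|$ is the \emph{Frank--Wolfe gap}, and it is continuous in $(x,u)$. A point $x$ is \emph{$\varepsilon$-stationary} if $x\in\C$ and $|\omega(x,u)|\le\varepsilon$ for some $u\in\partial h(x)$. For $\varepsilon=0$ this is Clarke stationarity. Proposition~\ref{pr:descent} and the subgradient inequality for $h$ give
\begin{equation}\label{eq:upper}
f(y)\le f(x)+(\nabla g(x)-u)^\top(y-x)+\tfrac L2\|y-x\|^2,\qquad\forall\,x,y\in\C,\quad u\in\partial h(x).
\end{equation}
Finally, $\Dh$ denotes the set of points of $\C$ at which the restriction of $h$ to $\aff\C$ is differentiable. By Proposition~\ref{pr:ae}, $\C\setminus\Dh$ is a null set in $\aff\C$.

\section{Piecewise star-convexity with a nonsmooth DC structure}\label{sec:psc}
In this section we recall the class of functions introduced in \cite{DFU}, which extends the star-convexity of \cite{NesterovPolyak2006}, and we determine where the gap bounds the cellwise error. As in the examples of \cite{DFU}, the cells of a partition are allowed to overlap.

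\begin{definition}[{\cite[Definition~4.3]{DFU}}]\label{def:psc}
Let $\mathcal P=\{\C_i\}_{i\in I}$ be a family of nonempty convex sets with union $\C$. The function $f$ is \emph{piecewise star-convex} with respect to $\mathcal P$ if, for all $i\in I$ and $x\in\C_i$, there is a minimizer $x^*$ of $f$ on $\C_i$ such that
\begin{equation}\label{eq:star}
f(\lambda x^*+(1-\lambda)x)\le\lambda f(x^*)+(1-\lambda)f(x),\qquad\forall\,\lambda\in[0,1].
\end{equation}
\end{definition}

Our bounds depend on the partition only through its \emph{set of cell values}
\[
V:=\{f_i^*:\ i\in I\},\qquad f_i^*:=\min_{x\in\C_i}f(x).
\]
This set is bounded, since $V\subset f(\C)$, and it may be far smaller than $I$.

\begin{example}\label{ex:dist}
Let $S\subset\C$ be any nonempty closed set and
\[
f(x):=\min_{c\in S}\tfrac12\|x-c\|^2=\tfrac12\|x\|^2-\max_{c\in S}\bigl(c^\top x-\tfrac12\|c\|^2\bigr).
\]
The points of $\C$ for which $c\in S$ is a nearest point form a convex cell that contains $c$, and on this cell $f(x)=\frac12\|x-c\|^2$. There may be uncountably many cells, but $V=\{0\}$. This includes \cite[Example~4.4]{DFU}, to which \cite[Theorem~5.5]{DFU} does not apply.
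\end{example}

The analysis in \cite{DFU} rests on the inequality $f(x)-f_i^*\le|\omega(x,u)|$ for all $x\in\C_i$ and all $u\in\partial h(x)$. The next example shows that this inequality can fail at a kink of $h$, and the function-value estimate with it. It reflects the well-known difference between Clarke and directional stationarity \cite{Pang2017}.

\begin{example}\label{ex:counter}
Let $\C$ be the unit disc in $\R^2$, $g(x)=\frac12\|x\|^2$ and $h(x)=|x_1|$. On each of the half-discs $\{x\in\C:\pm x_1\ge0\}$ the function $f$ is convex with minimum $-1/2$. Run \cite[Algorithm~1]{DFU}, which is Algorithm~\ref{alg} below with $\tau=0$, from $x^0=(0,1)$ with $L_0=1$ and $u^k=0$. At $x^k=(0,t)$ with $t>0$ we have $0\in\partial h(x^k)$, the LO oracle returns $(0,-1)$, and the gap is $t(1+t)$. The first trial step size $t/(2(1+t))$ is accepted and leads to $(0,t/2)$. Hence $x^k=(0,2^{-k})$, and $f(x^k)-f_i^*>1/2$ for both cells and all $k$. This contradicts \cite[Theorem~5.5(i)]{DFU}. The cause is the proof of \cite[Proposition~4.9]{DFU}, where \eqref{eq:star} is used to bound the Clarke derivative, although it bounds only the one-sided directional derivative.
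\end{example}

The inequality does hold on $\Dh$, and therefore almost everywhere.

\begin{proposition}\label{pr:cell}
Let $f$ be piecewise star-convex. If $x\in\Dh\cap\C_i$ and $u\in\partial h(x)$, then
\[
0\le f(x)-f_i^*\le|\omega(x,u)|.
\]
\end{proposition}
\begin{proof}
Take $x^*$ as in \eqref{eq:star}. The convex function $\lambda\mapsto h(x+\lambda(x^*-x))$ is differentiable at $0$, because $x\in\Dh$, and $u^\top(x^*-x)$ is one of its subgradients there. So this number is its derivative. Subtracting $f(x)$ in \eqref{eq:star}, dividing by $\lambda$ and letting $\lambda\downarrow0$, we obtain $f_i^*-f(x)\ge(\nabla g(x)-u)^\top(x^*-x)\ge\omega(x,u)$. The inequality $f(x)\ge f_i^*$ holds by definition.
\end{proof}

\section{Frank--Wolfe algorithm}\label{sec:FW}
We now modify the adaptive method of \cite{DFU} so that its iterates lie in $\Dh$. Each trial point is moved toward a random point of $\C$, by an amount small enough to preserve the descent estimate. With $s^k:=\nabla g(x^k)-u^k$, write
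\[
\psi_k(w;M):=(s^k)^\top(w-x^k)+\tfrac M2\|w-x^k\|^2 .
\]

\medskip\hrule
\begin{algorithm}{\bf Perturbed Frank--Wolfe algorithm}\label{alg}
\begin{description}
\item[Step 0.] Choose $L_0>0$, draw $x^0$ from $\nu$, and put $k=0$.
\item[Step 1.] Take any $u^k\in\partial h(x^k)$ and call the LO oracle to obtain
\[
p^k\in\argmin_{p\in\C}\,(s^k)^\top p,\qquad\omega_k:=(s^k)^\top(p^k-x^k).
\]
If $\omega_k=0$, {\bf stop}. Otherwise draw $z^k$ from $\nu$, independently of the past, and put $M:=\max\{L_k,2L_0\}$.
\item[Step 2.] Compute
\[
\lambda:=\min\Bigl\{1,\frac{|\omega_k|}{M\|p^k-x^k\|^2}\Bigr\},\qquad y:=x^k+\lambda(p^k-x^k),\qquad w:=y+\tau(z^k-y),
\]
where $\tau$ is the largest of the numbers $1/2,1/4,1/8,\dots$ for which
\begin{equation}\label{eq:tau}
\psi_k(w;M-L_0)\le\psi_k(y;M).
\end{equation}
\item[Step 3.] If $f(w)\le f(x^k)+\psi_k(y;M)$, go to Step 4. If not, double $M$ and return to Step 2.
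\item[Step 4.] Put $x^{k+1}:=w$ and $L_{k+1}:=M/2$, increase $k$ by one, and return to Step 1.
\end{description}
\end{algorithm}
\hrule\medskip

Choosing $\tau$ requires no oracle call. We refer to the variant with $\tau=0$ and an arbitrary $x^0\in\C$, which is the method of \cite{DFU}, as the \emph{unperturbed method}. If the algorithm stops at iteration $k$, we put $x^\ell:=x^k$, $u^\ell:=u^k$ and $\omega_\ell:=0$ for $\ell>k$. From now on,
\[
A:=(L+L_0)D^2 .
\]

\begin{proposition}\label{pr:wd}
Algorithm~\ref{alg} is well defined, its iterates lie in $\C$, and
\begin{equation}\label{eq:rec}
f(x^{k+1})\le f(x^k)-\beta|\omega_k|+A\beta^2,\qquad\forall\,\beta\in[0,1],\quad k=0,1,\dots.
\end{equation}
Step 3 is executed at most $2K+\log_2(1+L/L_0)$ times in the first $K$ iterations. The same statements hold for the unperturbed method.
\end{proposition}
\begin{proof}
If $\omega_k=0$, then \eqref{eq:rec} is trivial. Otherwise $y\ne x^k$, so \eqref{eq:tau} holds strictly for $\tau=0$, and by continuity it holds for all small $\tau>0$. The points $y$ and $w$ lie in $\C$ by convexity. If $M\ge L+L_0$, then \eqref{eq:upper} and \eqref{eq:tau} give
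\[
f(w)-f(x^k)\le\psi_k(w;L)\le\psi_k(w;M-L_0)\le\psi_k(y;M),
\]
so the test in Step 3 is passed. Hence the accepted $M$ either equals $\max\{L_k,2L_0\}$ or is less than $2(L+L_0)$. By induction, $L_{k+1}=M/2\le L+L_0$.

The number $\lambda$ minimizes $\psi_k(x^k+\beta(p^k-x^k);M)=-\beta|\omega_k|+\frac M2\beta^2\|p^k-x^k\|^2$ over $\beta\in[0,1]$. For the accepted $M$ we thus have $\psi_k(y;M)\le-\beta|\omega_k|+A\beta^2$ for all such $\beta$, which proves \eqref{eq:rec}. Finally, if Step 3 is executed $n_k$ times in iteration $k$, then $L_{k+1}\ge2^{n_k-2}L_k$. Therefore $\sum_{k<K}n_k\le2K+\log_2(L_K/L_0)$.
\end{proof}

\subsection{Convergence analysis}\label{sec:conv}
We first check that the perturbation has the intended effect, even though its size depends on the sample.

\begin{lemma}\label{le:generic}
Almost surely, $x^k\in\Dh$ for all $k$.
\end{lemma}
\begin{proof}
The claim for $x^0$ follows from {\bf(B)}. Condition on everything computed before $z^k$ is drawn. The possible values of $M$, and hence of the pair $(y,\tau)$, then form a countable set that does not depend on $z^k$. For each such pair, $z\mapsto y+\tau(z-y)$ is an affine bijection of $\aff\C$, so the preimage of the null set $\C\setminus\Dh$ has $\nu$-measure zero. A countable union over the pairs and over $k$ finishes the proof.
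\end{proof}

When $f$ is piecewise star-convex, choose any $i_k\in I$ with $x^k\in\C_{i_k}$ and let $v_k:=f^*_{i_k}\in V$. By Lemma~\ref{le:generic} and Proposition~\ref{pr:cell}, almost surely
\begin{equation}\label{eq:cell}
0\le f(x^k)-v_k\le|\omega_k|,\qquad k=0,1,\dots.
\end{equation}
Item (i) of the next theorem is the standard nonconvex guarantee, cf.\ \cite{DFU,Khamaru2019,Lacoste2016}. Item (ii) fails for the unperturbed method, by Example~\ref{ex:counter}.

\begin{theorem}\label{th:conv}
Let $\{x^k\}_{k\in\N}$ be generated by Algorithm~\ref{alg}.
\begin{itemize}
\item[(i)] The values $f(x^k)$ are nonincreasing and, for $0<\varepsilon\le A$, at most $4A(f(x^0)-f_\C^*)/\varepsilon^2$ indices satisfy $|\omega_k|>\varepsilon$. Thus $\omega_k\to0$, and all accumulation points are Clarke stationary. This item also holds for the unperturbed method.
\item[(ii)] If $f$ is piecewise star-convex, then almost surely $\lim_kf(x^k)=\lim_kv_k\in\overline V$. If, moreover, the cells are closed and finitely many, then almost surely each accumulation point minimizes $f$ on some cell that contains it.
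\end{itemize}
\end{theorem}
\begin{proof}
Monotonicity is \eqref{eq:rec} with $\beta=0$. If $|\omega_k|>\varepsilon$, then $\beta=\varepsilon/(2A)$ gives $f(x^k)-f(x^{k+1})\ge\varepsilon^2/(4A)$, and the count follows by summation. Suppose $x^k\to\bar x$ along a subsequence. Along a further subsequence $u^k\to\bar u\in\partial h(\bar x)$, and $\omega(\bar x,\bar u)=0$ by continuity. This proves (i).

The first claim of (ii) follows from (i) and \eqref{eq:cell}. For the second, pass to a subsequence converging to $\bar x$ on which $i_k$ equals a fixed $i$. Then $\bar x\in\C_i$ and $f(\bar x)=\lim_kv_k=f_i^*$.
\end{proof}

\subsection{Iteration-complexity analysis}\label{sec:compl}
The iterates may leave a cell and return to it many times, so we do not try to follow them from cell to cell. We group the iterations by the value $v_k$ instead. Since $f(x^k)$ never increases, the progress made within one group is kept while the method visits other groups. Each group therefore behaves like a single run on a convex problem.

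\begin{theorem}\label{th:main}
Assume {\bf(A)} and {\bf(B)}, and let $f$ be piecewise star-convex with respect to an arbitrary partition with set of cell values $V$. Almost surely, the sequence generated by Algorithm~\ref{alg} has all of the following properties.
\begin{itemize}
\item[(i)] Let $t_k:=\#\{\ell<k:\ v_\ell=v_k\}$. Whenever $t_k\ge1$,
\[
f(x^k)-v_k\le\frac{4A}{t_k+3}.
\]
\item[(ii)] For every $\varepsilon\in(0,A]$,
\[
\#\{k\ge0:\ |\omega_k|>\varepsilon\}<\frac{12\,\Cov(V,\varepsilon)\,A}{\varepsilon},
\]
and all other indices satisfy $0\le f(x^k)-v_k\le|\omega_k|\le\varepsilon$.
\item[(iii)] If $V$ has $m<\infty$ elements, then the count in {\rm(ii)} is less than $8mA/\varepsilon$. Consequently, every set $J$ of $K\ge8m$ iteration indices satisfies
\[
\min_{k\in J}\,\bigl(f(x^k)-v_k\bigr)\le\min_{k\in J}|\omega_k|\le\frac{8mA}{K}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
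We work on the event where \eqref{eq:cell} holds. Fix an interval $[v-\delta,v]$ with $\delta\ge0$, and let $k_0<\dots<k_{T-1}$ be any indices with $v_{k_t}\in[v-\delta,v]$. Put
\[
a_t:=f(x^{k_t})-v,\qquad b_t:=|\omega_{k_t}|.
\]
By \eqref{eq:cell},
\[
-\delta\le v_{k_t}-v\le a_t\le f(x^{k_t})-v_{k_t}\le b_t .
\]
Since $k_{t+1}\ge k_t+1$, monotonicity and \eqref{eq:rec} give
\[
a_{t+1}\le f(x^{k_t+1})-v\le a_t-\beta b_t+A\beta^2,\qquad\forall\,\beta\in[0,1].
\]
Thus Lemma~\ref{le:seq} applies to every such choice of indices.

For (i), take $v=v_k$, $\delta=0$ and the indices $\ell\le k$ with $v_\ell=v_k$, and use Lemma~\ref{le:seq}(i). Next, taking only indices with $|\omega_k|>\varepsilon$, we obtain from Lemma~\ref{le:seq}(ii) that
\begin{equation}\label{eq:group}
\#\bigl\{k:\ v_k\in[v-\delta,v],\ |\omega_k|>\varepsilon\bigr\}<\frac{4A(2\varepsilon+\delta)}{\varepsilon^2}.
\end{equation}
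Summing \eqref{eq:group} with $\delta=\varepsilon$ over an optimal cover of $V$ proves (ii). Summing it with $\delta=0$ over $v\in V$ gives the count in (iii). For $\varepsilon=8mA/K\le A$ this count is less than $K$, so some $k\in J$ has $|\omega_k|\le\varepsilon$.
\end{proof}

Estimates of the form stated in \cite{DFU} are a special case, and they require only $V$ to be finite.

\begin{corollary}\label{co:tail}
In the setting of Theorem~\ref{th:main}, let $V$ be finite. Almost surely there are $v_*\in V$ and $N\in\N$ such that
\[
0\le f(x^k)-v_*\le\frac{4A}{k-N+4}\quad(k\ge N),\qquad\qquad\min_{k\in J}|\omega_k|\le\frac{8A}{\#J}
\]
for every nonempty finite $J\subset\{N,N+1,\dots\}$. If $V$ is a singleton, then almost surely $f(x^k)-f_\C^*\le4A/(k+3)$ for all $k\ge1$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:conv}, $v_k$ converges in the finite set $V$ and $\omega_k\to0$. Choose $N\ge1$ such that $v_k$ equals its limit $v_*$ and $|\omega_k|\le A$ for all $k\ge N-1$. Then $t_k\ge k-N+1$, and the first estimate follows from Theorem~\ref{th:main}(i). The second is trivial if $\#J<8$. Otherwise it follows from \eqref{eq:group} with $v=v_*$, $\delta=0$ and $\varepsilon=8A/\#J$. If $V$ is a singleton, then $V=\{f_\C^*\}$ and $t_k=k$.
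\end{proof}

The window of indices in \cite[Theorem~5.5(ii)]{DFU} has at least $(k-N-1)/2$ elements, so the corollary gives the bound $16A/(k-N-1)$ stated there.

\begin{remark}
Theorem~\ref{th:main} interpolates between the convex and the nonconvex rates. If $\Cov(V,\varepsilon)=\mathcal O(\varepsilon^{-\alpha})$ with $\alpha\in[0,1]$, then $\min_{\ell\le k}|\omega_\ell|=\mathcal O(k^{-1/(1+\alpha)})$. Moreover, $\varepsilon\,\Cov(V,\varepsilon)$ lies between the Lebesgue measures of $\overline V$ and of $\overline V+[-\varepsilon,\varepsilon]$. Hence the bound in (ii) is $o(1/\varepsilon^2)$ exactly when $\overline V$ is a null set.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{th:main} uses only \eqref{eq:rec} and \eqref{eq:cell}, and it is unchanged if $v_k\in\overline V$. The theorem therefore holds deterministically for the unperturbed method when $h$ is differentiable. More generally, it holds with suitable $v_k\in\overline V$ when each $(x^k,u^k)$ is a limit of pairs $(x,u)$ with $x\in\Dh$ and $u\in\partial h(x)$. In that case \eqref{eq:cell} follows from Proposition~\ref{pr:cell}, the continuity of $\omega$ and the compactness of $\overline V$.
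\end{remark}

\section{Lower complexity bounds}\label{sec:lower}
In this section we show that both the covering number and the randomization are necessary. An \emph{instance} consists of problem \eqref{eq:problem}, a ball contained in $\C$, an LO oracle, and a first-order oracle that returns $h(x)$ and one element of $\partial h(x)$ at any $x\in\R^n$. A \emph{method} knows $g$, the ball and the parameters of the problem class. It makes at most $Q$ oracle calls and then returns a point $\hat x$. Its queries, its decision to stop and its output are arbitrary measurable functions of the previous answers and, if the method is randomized, of a random seed. Queries need not be feasible or lie in the span of earlier answers.

In all our instances $g(x)=\frac L2\|x\|^2$. Dividing lengths by $D/2$ and function values by $LD^2/4$, we assume in the proofs that $L=1$ and $D=2$.

\subsection{A family of hard problems}
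Fix integers $m\ge1$ and $d\ge2$ and a real number $\Lambda\ge1$, and put
\[
T:=md,\qquad\sigma:=\frac1{\sqrt{\max\{m,d\}}},\qquad\eta:=\frac1{100\,md\Lambda},\qquad\rho:=\sigma\eta,\qquad\rho_t:=\frac{T+1-t}{T}\,\rho .
\]
Let $e_1,\dots,e_T,q_2,\dots,q_m$ be orthonormal vectors in $\R^n$, called the \emph{frame}. Split $\{1,\dots,T\}$ into the blocks $J_i:=\{(i-1)d+1,\dots,id\}$, $i=1,\dots,m$, and define
\[
c_t:=e_t+\sigma\sum_{l=2}^iq_l\quad(t\in J_i),\qquad\qquad\K:=\conv\bigcup_{t=1}^T\B(c_t,\rho_t).
\]
We have $\|c_t\|^2<2$, $\|c_t-c_{t'}\|^2<3$ and $\rho\le1/200$. Hence $\diam(\K)\le2$, and $\|x\|<3/2$ on $\K$. Given weights satisfying
\begin{equation}\label{eq:weights}
\delta_l\ge2/d\quad(l=2,\dots,m),\qquad\qquad\sum_{l=2}^m\delta_l\le\Lambda,
\end{equation}
we define $y_l(x):=q_l^\top x/\sigma$, $r_l(x):=y_l(x)-3l\eta$, $G:=\Lambda/\sigma$ and the convex functions
\[
\varphi(x):=\sum_{l=2}^m\delta_l\,[r_l(x)]_+,\qquad\qquad h_0(x):=\max\bigl\{\varphi(x),\ G(2\|x\|-3)\bigr\}.
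\]
Since $0\le\varphi(x)\le G\|x\|$, we have $h_0=\varphi$ for $\|x\|<3/2$ and $h_0(x)=G(2\|x\|-3)$ for $\|x\|>3$. Each block of centers forms a simplex on which the gap stays of order $1/d$, and the function $\varphi$ rewards the passage to the next block. The decreasing radii force the LO oracle to reveal the centers one at a time.

Every $x\in\K$ can be written as $x=\sum_t\lambda_tc_t+\xi$ with $\lambda_t\ge0$, $\sum_t\lambda_t=1$ and $\|\xi\|\le\rho$. Let $S_l:=\sum_{t>(l-1)d}\lambda_t$, so that $1=S_1\ge\dots\ge S_{m+1}=0$. Then
\begin{equation}\label{eq:order}
|y_l(x)-S_l|\le\eta\quad(l=2,\dots,m),\qquad\text{and hence}\qquad r_2(x)>r_3(x)>\dots>r_m(x).
\end{equation}
The first lemma says that the gap is large until the last vector $e_T$ has been found.

\begin{lemma}\label{le:gap}
If $x\in\K$, $e_T^\top x\le1/(10d)$ and $u\in\partial h_0(x)$, then $(x-u)^\top(x-c_T)>1/(2d)$.
\end{lemma}
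\begin{proof}
Write $y_l=y_l(x)$. Let $i$ be the largest index with $r_i(x)>0$, or $i=1$ if there is none. By \eqref{eq:order}, $u=\sum_{l}\alpha_l\delta_lq_l/\sigma$ with $\alpha_l\in[0,1]$ for all $l$ and $\alpha_l=1$ for $l\le i$. Using $\|x\|^2\ge\sum_{t\in J_i}(e_t^\top x)^2+\sigma^2\sum_ly_l^2$ and $y_l(c_T)=1$, we obtain
\begin{equation}\label{eq:gap1}
(x-u)^\top(x-c_T)\ge\sum_{t\in J_i}(e_t^\top x)^2-e_T^\top x+\sum_{l=2}^m(\alpha_l\delta_l-\sigma^2y_l)(1-y_l).
\end{equation}
Put $\mu:=\sum_{t\in J_i}\lambda_t=S_i-S_{i+1}$. Since $|e_t^\top x-\lambda_t|\le\eta$, the first sum is at least $\sum_{t\in J_i}(\lambda_t^2-2\eta\lambda_t)\ge\mu^2/d-2\eta$.

Consider the terms of the last sum with $l\le i$. If $y_l\le1$, then $\delta_l-\sigma^2y_l\ge1/d$. If $y_l>1$, then $1-y_l\ge-\eta$ and $0\le\delta_l-\sigma^2y_l\le\delta_l$. In both cases the term is at least $[1-y_l]_+/d-\eta\delta_l$. These terms therefore add up to at least $(1-S_i)/d-\eta-\Lambda\eta$. This remains true for $i=1$, when there are no such terms and $S_1=1$.

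For $l>i$ we have $y_l\le3m\eta<1$, so the term is at least $-\sigma^2y_l(1-y_l)\ge-\sigma^2y_l\ge-3\eta$. These terms add up to at least $-3m\eta$. Also $S_{i+1}\le(3m+1)\eta$, by \eqref{eq:order} if $i<m$ and trivially if $i=m$. Inserting these estimates in \eqref{eq:gap1} gives
\[
(x-u)^\top(x-c_T)\ge\frac{\mu^2-\mu+1}{d}-(\Lambda+6m+4)\eta-\frac1{10d}\ge\frac1d\Bigl(\frac34-\frac{11}{100}-\frac1{10}\Bigr)>\frac1{2d}.\qedhere
\]
\end{proof}

Next we show that the weights can be tuned to produce prescribed cell values.

\begin{lemma}\label{le:values}
Let $\theta_1>\dots>\theta_m$ satisfy $\theta_{i-1}-\theta_i\ge3/d$, and let $\Lambda:=2(\theta_1-\theta_m+1)$. The convex sets
\[
\K_i:=\{x\in\K:\ r_l(x)\ge0\text{ for }2\le l\le i,\ \ r_l(x)\le0\text{ for }i<l\le m\},\qquad i=1,\dots,m,
\]
are nonempty and cover $\K$. There are weights satisfying \eqref{eq:weights} and $\kappa\in\R$, independent of the choice of frame in $\R^n$, such that $f=\frac12\|\cdot\|^2-(h_0+\kappa)$ is convex on each $\K_i$ with minimum $\theta_i$.
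\end{lemma}
\begin{proof}
The sets cover $\K$ by \eqref{eq:order}, and $c_t\in\K_i$ for $t\in J_i$. They are compact and do not depend on the weights. Under \eqref{eq:weights}, $f$ agrees on $\K_i$ with the convex quadratic $\frac12\|x\|^2-\kappa-\sum_{l=2}^i\delta_lr_l(x)$. For arbitrary $\delta_2,\dots,\delta_i\ge2/d$, let $F_i$ be the minimum of this quadratic on $\K_i$. It is continuous in the weights, and by rotation invariance it does not depend on the frame. We claim that
\begin{equation}\label{eq:FE}
E_i-\eta\sum_{l=2}^i\delta_l\le F_i\le E_i+\frac1{2d},\qquad E_i:=\frac{(i-1)\sigma^2}{2}-\kappa-\sum_{l=2}^i\delta_l(1-3l\eta).
\end{equation}
The upper bound is the value at the barycenter of $\{c_t:t\in J_i\}$. For the lower bound, use $\|x\|^2\ge\sigma^2\sum_{l=2}^iy_l^2$. The function $y\mapsto\frac12\sigma^2y^2-\delta_ly$ is nonincreasing for $y\le2$, and $y_l\le1+\eta$ on $\K$. Its value at $y_l$ is thus at least $\frac12\sigma^2-\delta_l(1+\eta)$, and \eqref{eq:FE} follows by summation.

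Choose $\kappa$ so that $F_1=\theta_1$. Then $-\kappa=E_1\le\theta_1$. Suppose that $\delta_2,\dots,\delta_{i-1}\ge2/d$ have sum at most $\Lambda$ and give $F_j=\theta_j$ for $j<i$. For $\delta_i=2/d$, \eqref{eq:FE} yields
\[
F_i\ge E_{i-1}-\frac2d-\eta(\Lambda+1)\ge\theta_{i-1}-\frac3d\ge\theta_i ,
\]
while $F_i\to-\infty$ as $\delta_i\to\infty$. Hence $F_i=\theta_i$ for some $\delta_i\ge2/d$. For this value, the upper bound in \eqref{eq:FE} gives $\theta_i\le\theta_1+1-\frac12\sum_{l=2}^i\delta_l$. So $\sum_{l=2}^i\delta_l\le\Lambda$, which completes the induction.
\end{proof}

We now specify the oracles for $h_0+\kappa$ and $\K$. The first-order oracle returns the function value and the subgradient of least norm. At $s\ne0$, the LO oracle returns $c_t-\rho_ts/\|s\|$, where $t$ is the least index that minimizes $s^\top c_t-\rho_t\|s\|$. At $s=0$ it returns $c_1$. The ball given to the method is $\B(c_1,\rho/2)$.

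Assign \emph{stage} $t$ to $e_t$ and stage $(l-1)d+1$ to $q_l$, so that $c_t$ involves only frame vectors of stage at most $t$. The \emph{$t$-truncated oracles} are defined by the same rules, with two changes. The terms of $\varphi$ whose $q_l$ has stage greater than $t$ are deleted, and the LO oracle considers only indices up to $t+1$. Put $\gamma:=\rho/((m+2)T)$, and call $x\in\R^n$ \emph{$t$-blind} if $|b^\top x|\le\gamma\|x\|$ for all frame vectors $b$ of stage greater than $t$.

\begin{lemma}\label{le:blind}
At a $t$-blind query, the $t$-truncated oracles and the true oracles give the same answer.
\end{lemma}
\begin{proof}
Let $x$ be a $t$-blind first-order query. If $\|x\|>3$, then $h_0$ and its truncation both equal $G(2\|\cdot\|-3)$ near $x$. If $\|x\|\le3$, each deleted term has $y_l(x)\le3\gamma/\sigma\le\eta$, so $r_l(x)<0$ and the term vanishes near $x$.

Let $s\ne0$ be a $t$-blind LO query, and let $t+1<t'\le T$. The vector $c_{t'}-c_{t+1}$ is a combination of at most $m+1$ frame vectors of stage greater than $t$, with coefficients in $[-1,1]$. Hence
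\[
\bigl(s^\top c_{t'}-\rho_{t'}\|s\|\bigr)-\bigl(s^\top c_{t+1}-\rho_{t+1}\|s\|\bigr)\ge\bigl(\rho/T-(m+1)\gamma\bigr)\|s\|>0,
\]
and $t'$ is not a minimizing index.
\end{proof}

The \emph{truncated run} of a method is obtained by answering each query made after exactly $j$ earlier LO calls with the $(j+1)$-truncated oracles. We count the output $\hat x$ as one last query. In this run, everything the method does before it receives the answer to LO call number $j+1$ is determined by the seed and the frame vectors of stage at most $j+1$. We call the run \emph{blind} if, for all $j$, every query made after exactly $j$ LO calls is $(j+1)$-blind. By Lemma~\ref{le:blind} and induction on the queries, a blind truncated run coincides with the true run.

\subsection{Randomized methods}
The next theorem shows that Theorem~\ref{th:main}(ii) is sharp for each individual set $V$, even if $f$ is convex on every cell.

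\begin{theorem}\label{th:rand}
Let $V\subset\R$ be nonempty and bounded, $L,D>0$, $0<\varepsilon\le LD^2/16$ and $Q\in\N$. There are a dimension $n$ and a distribution of instances in $\R^n$ with the following properties. In each instance, {\bf(A)} holds, $\diam(\C)\le D$, and $f$ is convex on the cells of a finite partition whose cell values belong to $V$. Any randomized method that makes at most $Q$ oracle calls, of which at most
\[
\frac{\Cov(V,\varepsilon)\,LD^2}{500\,\varepsilon}
\]
are LO calls, returns an $\varepsilon$-stationary point with probability at most $1/100$.
\end{theorem}
\begin{proof}
After scaling, $LD^2=4$ and $\varepsilon\le1/4$. Put $d:=\lfloor1/(2\varepsilon)\rfloor$, so that
\begin{equation}\label{eq:d}
d\ge2,\qquad\frac1{3\varepsilon}\le d\le\frac1{2\varepsilon}.
\end{equation}
Let $\theta_1>\dots>\theta_m$ form a maximal subset of $V$ with mutual distances at least $9\varepsilon$, and note that $9\varepsilon\ge3/d$. Each point of $V$ is within $9\varepsilon$ of some $\theta_i$, so $\Cov(V,\varepsilon)\le18m$ and $T\ge\Cov(V,\varepsilon)/(54\varepsilon)$. The number of LO calls is thus at most $\Cov(V,\varepsilon)/(125\varepsilon)<T/2\le T-1$.

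Take $\C=\K$ and $h=h_0+\kappa$ from Lemma~\ref{le:values}, with a uniformly distributed frame in $\R^n$, $n>2T$. Fix a position in the sequence of queries of the truncated run, and let $x$ be the query at that position. The event that this query exists and is preceded by exactly $j$ LO calls is determined by the seed and the frame vectors of stage at most $j+1$, and on this event so is $x$. Conditionally on these data, each frame vector $b$ of a later stage is uniform on the unit sphere of a subspace of dimension at least $n-2T$. The conditional mean of $(b^\top x)^2$ is therefore at most $\|x\|^2/(n-2T)$. There are at most $Q+1$ queries and at most $2T$ frame vectors. By Markov's inequality and a union bound, the run fails to be blind with probability at most
\[
\frac{2T(Q+1)}{\gamma^2(n-2T)}.
\]
Since $T$ and $\gamma$ do not depend on $n$, this is at most $1/100$ for large $n$.

Suppose that the run is blind, so that it is the true run. The output is preceded by $j<T-1$ LO calls, and hence $|e_T^\top\hat x|\le\gamma\|\hat x\|$. If $\hat x\in\K$, then $e_T^\top\hat x\le3\gamma/2\le1/(10d)$. Lemma~\ref{le:gap} and \eqref{eq:d} now give $|\omega(\hat x,u)|>1/(2d)\ge\varepsilon$ for all $u\in\partial h(\hat x)$.
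\end{proof}

With $L_0=L$, Algorithm~\ref{alg} almost surely finds and certifies an $\varepsilon$-stationary point within $1+24\,\Cov(V,\varepsilon)LD^2/\varepsilon$ LO calls and a proportional number of first-order calls. The dimension-free randomized complexity of piecewise star-convex problems with cell values in $V$ is therefore
\[
\Theta\bigl(\Cov(V,\varepsilon)\,LD^2/\varepsilon\bigr).
\]

\begin{remark}\label{rk:N}
The index $N$ in Corollary~\ref{co:tail} has no bound in terms of $L$, $L_0$, $D$ and $V$, which is why Theorem~\ref{th:main} counts exceptional iterations. To see this, take $m=2$, $\theta_1=1$, $\theta_2=0$ and $d\ge3$ in Lemma~\ref{le:values}. On $\K_1$ we have $e_T^\top x\le S_2+\eta\le8\eta$, so the gap exceeds $1/(2d)$ there by Lemma~\ref{le:gap}. Hence $v_*=0$. On the other hand, $x^{d-1}$ is computed with $d-1$ LO calls, and $q_2$ has stage $d+1$. By the preceding proof, in large dimension $x^{d-1}$ is $d$-blind with probability at least $99/100$. In that case $x^{d-1}\in\K_1$ and $f(x^{d-1})\ge1$, which forces $N\ge d-4A$. Here $d$ is arbitrary.
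\end{remark}

\subsection{Deterministic methods}
We finally place the whole construction on the common face of two cells and hide the direction that leaves this face. This is a high-dimensional version of Example~\ref{ex:counter}.

\begin{theorem}\label{th:det}
Let $L,D>0$, $\Delta\ge LD^2$, $0<\varepsilon\le LD^2/16$ and $Q\in\N$. There is a dimension $n$ such that, for each deterministic method making at most $Q$ oracle calls, some instance in $\R^n$ has the following properties. Assumption {\bf(A)} holds, $\diam(\C)\le D$, $0\le f\le\Delta$ on $\C$, and $f$ is piecewise star-convex with two cells and $V=\{0\}$. Moreover:
\begin{itemize}
\item[(i)] either $\hat x\notin\C$ or $f(\hat x)\ge LD^2/4$;
\item[(ii)] if the method makes at most $\Delta LD^2/(600\,\varepsilon^2)$ LO calls, then $\hat x$ is not $\varepsilon$-stationary.
\end{itemize}
\end{theorem}
\begin{proof}
After scaling, $LD^2=4$, $\Delta\ge4$ and $\varepsilon\le1/4$. Take $d$ as in \eqref{eq:d} and put
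\[
m:=\lfloor\Delta d/8\rfloor+1,\qquad\delta_l:=2/d,\qquad\Lambda:=\Delta/4,\qquad B:=\Lambda+5/2,\qquad\kappa:=5/8-B .
\]
Then \eqref{eq:weights} holds and $T\ge\Delta d^2/8\ge\Delta/(72\varepsilon^2)$. Let $n:=Q+2T+2$.

\emph{Choice of the frame.} Fix a unit vector $e_1$ and carry out the truncated run for $h_0+\kappa$ and $\K$. When LO call number $j+1$ is made, choose the frame vectors of stage $j+2$, if any, orthogonal to the earlier frame vectors and to all queries so far, including the current one. When the method stops, choose the remaining frame vectors orthogonal to the earlier ones and to all queries, including $\hat x$. The run is blind, so it is the true run for $h_0+\kappa$ and $\K$. Finally, choose a unit vector $a$ orthogonal to the frame and to all queries, including $\hat x$. Each choice is subject to fewer than $n$ linear conditions.

\emph{The instance.} Let $\K_0:=\K\cap a^\perp$, $a^\pm:=c_1\pm a/2$ and
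\[
\C_\pm:=\conv(\K_0\cup\{a^\pm\}),\qquad\C:=\conv(\K_0\cup\{a^+,a^-\}).
\]
The midpoint $c_1$ of $a^+$ and $a^-$ lies in $\K_0$, so $\C=\C_+\cup\C_-$ and $\C\cap a^\perp=\K_0$. For $x'\in\K_0$ we have $\|a^\pm-x'\|^2\le\frac14+(\sqrt3+\rho)^2<4$, and thus $\diam(\C)\le2$. Also $\|x\|<3/2$ on $\C$. Since $\C$ contains $a^\pm$ and $\B(c_1,\rho)\cap a^\perp$, it contains $\B(c_1,\rho/2)$. Define $h:=H+\kappa$, where
\[
H(x):=\max\Bigl\{\sum_{l=2}^m\delta_l\bigl[r_l(x)+6l\eta\,|a^\top x|\bigr]_++2B\,|a^\top x|,\ \ G(2\|x\|-3)\Bigr\}.
\]
The function $H$ is convex, $H\ge h_0$ everywhere, and $H=h_0$ on $a^\perp$.

Each point of $\C_\pm$ has the form $x=(1-\beta)a^\pm+\beta x'$ with $x'\in\K_0$ and $\beta\in[0,1]$. For such a point, $|a^\top x|=(1-\beta)/2$ and $r_l(x)+6l\eta|a^\top x|=\beta r_l(x')$. Consequently,
\begin{equation}\label{eq:ray}
f(x)=\tfrac12\|x\|^2-\tfrac58+\beta\bigl(B-\varphi(x')\bigr).
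\end{equation}
We have $0\le\varphi(x')\le\Lambda$, because $r_l\le1$ on $\K$. Since $\|a^\pm\|^2=5/4$ and $(a^\pm)^\top x'=e_1^\top x'\ge-\rho$, we also have
\[
\tfrac12\|x\|^2\ge\tfrac58+\beta\,(a^\pm)^\top(x'-a^\pm)\ge\tfrac58-\tfrac32\beta .
\]
It follows that
\begin{equation}\label{eq:range}
f(a^\pm)=0,\qquad\qquad\beta\le f(x)\le\tfrac98-\tfrac58+B=\Lambda+3\le\Delta .
\end{equation}
So $a^\pm$ minimizes $f$ on $\C_\pm$. The right-hand side of \eqref{eq:ray} is convex in $\beta$ for fixed $x'$, which gives \eqref{eq:star} with $x^*=a^\pm$. Thus $f$ is piecewise star-convex with $V=\{0\}$.

\emph{The answers remain valid.} At $x\in a^\perp$ we have $H(x)=h_0(x)$ and, since $H\ge h_0$, also $\partial h_0(x)\subset\partial H(x)$. At $s\in a^\perp$, the answer of the LO oracle of $\K$ lies in $\K_0$. It minimizes $s^\top p$ over $\C$, because $s^\top a^\pm=s^\top c_1$. We may therefore let the oracles of the new instance agree with the old ones on $a^\perp$. All queries lie in $a^\perp$, so the method has the same run and the same output on the new instance.

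\emph{Conclusion.} Suppose that $\hat x\in\C$. Then $\hat x\in\K_0$, and \eqref{eq:range} with $\beta=1$ gives $f(\hat x)\ge1$, which is (i). In (ii), the number of LO calls is at most $\Delta/(150\varepsilon^2)<T/2\le T-1$, so $e_T^\top\hat x=0$. Let $u\in\partial h(\hat x)$, and let $P$ be the orthogonal projection onto $a^\perp$. For every $x\in\R^n$,
\[
h_0(x)\ge h_0(Px)=H(Px)\ge H(\hat x)+u^\top(Px-\hat x)=h_0(\hat x)+(Pu)^\top(x-\hat x).
\]
Hence $Pu\in\partial h_0(\hat x)$. As $c_T\in\K_0$ and $\hat x-c_T\in a^\perp$, Lemma~\ref{le:gap} yields
\[
|\omega(\hat x,u)|\ge(\hat x-u)^\top(\hat x-c_T)=(\hat x-Pu)^\top(\hat x-c_T)>\frac1{2d}\ge\varepsilon.\qedhere
\]
\end{proof}

By Theorem~\ref{th:conv}(i), the unperturbed method with $L_0=L$ matches item (ii) up to a constant. For problems with $V=\{0\}$ and $f\le\Delta$ on $\C$, where $\Delta\ge LD^2$, the dimension-free complexity is therefore $\Theta(\Delta LD^2/\varepsilon^2)$ for deterministic methods and $\Theta(LD^2/\varepsilon)$ for randomized ones.

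\section{Conclusions}\label{sec:concl}
The projection-free complexity of a piecewise star-convex DC problem is governed by the covering number of its cell values. A Frank--Wolfe method with a small random perturbation attains the bound $\mathcal O(\Cov(V,\varepsilon)LD^2/\varepsilon)$ from the first iteration, for any partition and any choice of subgradients. No randomized method has a better dimension-free guarantee, and no deterministic method has a comparable one unless its subgradients are restricted. Our lower bounds use a large dimension and a feasible set known only through an inner ball and its LO oracle. We leave open the optimal dependence on $V$ in fixed dimension and on structured sets, such as strongly convex sets or explicitly given polytopes.

\begin{thebibliography}{99}
\small
\bibitem{Beck2015} A. Beck, E. Pauwels and S. Sabach. The cyclic block conditional gradient method for convex optimization problems. \emph{SIAM J. Optim.}, 25(4):2024--2049, 2015.
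\bibitem{Bertsekas1999} D. P. Bertsekas. \emph{Nonlinear Programming}. Athena Scientific, 2nd edition, 1999.
\bibitem{Burke2005} J. V. Burke, A. S. Lewis and M. L. Overton. A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. \emph{SIAM J. Optim.}, 15(3):751--779, 2005.
\bibitem{Carmon2020} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.
\bibitem{CurtisRobinson} F. E. Curtis and D. P. Robinson. Regional complexity analysis of algorithms for nonconvex smooth optimization. arXiv:1802.01062, 2018.
\bibitem{DFU} R. D\'iaz Mill\'an, O. P. Ferreira and J. Ugon. Frank--Wolfe algorithms for piecewise star-convex functions with a nonsmooth difference-of-convex structure. arXiv:2308.16444, first posted in 2023. Statement numbers refer to the version with this title.
\bibitem{Millan2025} R. D\'iaz Mill\'an, O. P. Ferreira and J. Ugon. Frank--Wolfe algorithm for star-convex functions. arXiv:2507.17272, 2025.
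\bibitem{FengYuan2026} Z. Feng and Y. Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.
\bibitem{FrankWolfe1956} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.
\bibitem{GreensteinHallak2026} D. Greenstein and N. Hallak. Achieving directional-stationarity from a single random direction step. arXiv:2605.22045, 2026.
\bibitem{GrimmerLiu2026} B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
\bibitem{Jaggi2013} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. In \emph{Proc. ICML}, pages 427--435, 2013.
\bibitem{Jordan2023} M. I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. In \emph{Proc. COLT}, 2023.
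\bibitem{Khamaru2019} K. Khamaru and M. J. Wainwright. Convergence guarantees for a class of non-convex and non-smooth optimization problems. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem{Kornowski2026} G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.
\bibitem{Lacoste2016} S. Lacoste-Julien. Convergence rate of Frank--Wolfe for non-convex objectives. arXiv:1607.00345, 2016.
\bibitem{Lan2013} G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
\bibitem{LeThi2018} H. A. Le Thi and T. Pham Dinh. DC programming and DCA: thirty years of developments. \emph{Math. Program.}, 169:5--68, 2018.
\bibitem{LevitinPolyak1966} E. S. Levitin and B. T. Polyak. Constrained minimization methods. \emph{USSR Comput. Math. Math. Phys.}, 6(5):1--50, 1966.
\bibitem{MartinezRubio2025} D. Mart\'inez-Rubio. Smooth quasar-convex optimization with constraints. arXiv:2510.01943, 2025.
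\bibitem{Maskan2025} H. Maskan, Y. Hou, S. Sra and A. Yurtsever. Revisiting Frank--Wolfe for structured nonconvex optimization. In \emph{Advances in Neural Information Processing Systems 38}, 2025.
\bibitem{Nemirovski1994} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10(4):451--463, 1994.
\bibitem{NemirovskiYudin} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NesterovPolyak2006} Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108:177--205, 2006.
\bibitem{Pang2017} J.-S. Pang, M. Razaviyayn and A. Alvarado. Computing B-stationary points of nonsmooth DC programs. \emph{Math. Oper. Res.}, 42(1):95--118, 2017.
\bibitem{Pedregosa2020} F. Pedregosa, G. Negiar, A. Askari and M. Jaggi. Linearly convergent Frank--Wolfe with backtracking line-search. In \emph{Proc. AISTATS}, 2020.
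\bibitem{Pokutta2026} S. Pokutta. Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590, 2026.
\bibitem{Rockafellar1970} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{WoodworthSrebro2016} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Advances in Neural Information Processing Systems 29}, 2016.
\end{thebibliography}

\end{document}
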